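# Longest unimodal oscillations in discrete-time relay feedback systems with decreasing impulse response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly a discrete-time relay feedback system can oscillate. The loop consists of an ideal relay, a delay of $d\ge1$ samples, and a stable plant of order $n$ with a strictly decreasing impulse response. We show that every unimodal self-oscillation has period less than $2(n+1)d$, however slow the poles are. For all $n$ and $d$, we construct such a plant with a unimodal self-oscillation of period at least $\frac{\pi}{2\lambda_1}nd-2$, where $\lambda_1=1.1577\ldots$ is the first Dirichlet eigenvalue of the half-Laplacian on $(-1,1)$. The constant $\frac{\pi}{2\lambda_1}=1.3567\ldots$ is optimal as $n$ and $d$ both tend to infinity. In the same limit, requiring real poles shortens the longest period by a factor of exactly $\pi$.

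## I. Introduction

A relay in negative feedback with a linear plant is one of the simplest sources of sustained oscillations. In relay autotuning, the period of the oscillation sets the time constants of the controller [1]. It is therefore useful to know which properties of the plant limit this period.

For continuous time there is an extensive theory [2], [3]. For discrete time, Tong, Grussler and Chong [4] used total positivity to study unimodal self-oscillations when the linear part is a delay $d$ followed by a strictly decreasing impulse response $g_0$. They bounded the period by $P\le2(d+P_s)$, where $P_s$ is the number of samples that $g_0$ needs to accumulate more than half of its sum. For convex $g_0$ and $d>1$, they obtained $P\le4d+2$. The same bounds were later established for relays with a dead zone [5], and amplitude bounds were given in [6].

The quantity $P_s$ is unbounded already among first-order plants. These results thus leave open how long the period can be when the delay and the order are given but convexity is not assumed. For stable plants of order $n$ with strictly decreasing $g_0$, and for $d\ge1$, we prove the following about unimodal self-oscillations.

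1. The period satisfies $P<2(n+1)d$ (Theorem 1).
2. Every even $P$ with $2d\le P<\frac{\pi}{\lambda_1}\lceil n/2\rceil d$ occurs for some plant (Theorem 2). So, without convexity, no bound in terms of the delay alone is possible.
3. As $n,d\to\infty$, the longest period is asymptotic to $\frac{\pi}{2\lambda_1}nd$. For real poles it is asymptotic to $\frac1{2\lambda_1}nd$ (Theorem 3).

Our starting point is that a slow oscillation forces the decrements of $g_0$ to concentrate near an arithmetic progression. Concentration of positive impulse responses has been studied in probability, with the variance as criterion. Horváth, Horváth and Telek [7] optimized damped trigonometric squares numerically. Battagliola and Peralta gave explicit constructions of this kind [8], and showed that single-pole polynomial squares are optimal for real poles [9]. Our examples have the same two shapes.

The relay leads to the first absolute moment instead of the variance. To treat arbitrary poles, we minimize this moment when only the *measure* of the Fourier support is prescribed, and we show that an interval is optimal (Proposition 1). The closest earlier result known to us is the corresponding statement for Turán's extremal problem, due to Kolountzakis and Révész [10].

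Section II fixes notation and Section III states the problem. Section IV relates oscillations to concentration, Section V contains the main results, and Section VI concludes. The proofs are collected in the appendix.

## II. Preliminaries

### A. Notations

The distance from $k$ to $P\mathbb Z$ is $\|k\|_P$, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. For a finite measure $\nu$, we put $\hat\nu(\xi)=\int e^{-i\xi x}\,\mathrm d\nu(x)$. The *spectrum* of a function is the support of its Fourier transform. We let

$$
\lambda_1:=\inf\left\{\frac{\int|x|\,|H(x)|^2\,\mathrm dx}{\int|H(x)|^2\,\mathrm dx}:\ 0\ne H\in L^2(\mathbb R)\text{ has spectrum in }[-1,1]\right\}.
$$

This is the first Dirichlet eigenvalue of the half-Laplacian on $(-1,1)$. Its eigenfunction is positive and even, and $1.157<\lambda_1<1.158$ [11].

### B. Linear Time-Invariant Systems

A one-sided sequence $x$ has *order at most $n$* if it satisfies a recurrence $\sum_{j=0}^nq_jx(k+j)=0$ on its whole domain, where $q(z)=\sum_jq_jz^j$ is a real monic polynomial of degree $n$ with all zeros in the open unit disc. It has *real poles* if $q$ can be chosen with real zeros.

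For an impulse response, order at most $n$ means that $g_0(k)=CA^kB$ for all $k\ge0$, with a Schur stable $A\in\mathbb R^{n\times n}$. For example, the lag $z/(z-r)$ with $0<r<1$ has order one. The delay is not counted in the order.

## III. Problem Statement

With $\operatorname{sign}(0)=0$ and an integer delay $d\ge1$ (written $P_d$ in [4]), the loop is

$$
u(t)=-y(t-d),\qquad y(t)=\sum_{k\ge0}g_0(k)s(t-k),\qquad s(t)=\operatorname{sign}u(t),\qquad t\in\mathbb Z. \tag{1}
$$

**Assumption 1.** The sequence $(g_0(k))_{k\ge0}$ is strictly decreasing and has order at most $n$.

**Definition 1.** A *self-oscillation* is a nonconstant periodic solution $u$ of (1). It is *unimodal with period $P$* if it is $P$-periodic and, read cyclically over $P$ samples,

- its nonzero increments change sign exactly twice, and
- $u$ changes sign at most twice, whichever signs are assigned to its zeros.

This is the class of [4, Assumption 2]. Since $g_0>0$, every self-oscillation takes both signs. One period of a unimodal self-oscillation therefore consists of a positive run and a negative run, with at most one zero at each transition.

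Let $P_{\max}(n,d)$ be the supremum of the periods of unimodal self-oscillations over all plants satisfying Assumption 1. Let $P^{\mathbb R}_{\max}(n,d)$ be the same supremum over plants with real poles. Our aim is to determine the growth of these two quantities.

## IV. Self-oscillations via concentration

The decrements $w(k):=g_0(k-1)-g_0(k)$, $k\ge1$, are positive and satisfy the same recurrence as $g_0$. Conversely, each positive $w$ of order at most $n$ defines a plant $g_0(k)=\sum_{j>k}w(j)$ satisfying Assumption 1. Put

$$
\Phi(P,d):=\sum_{k\ge1}w(k)\big(\|k+d\|_P-d\big).
$$

The sign of this sum governs which periods occur.

**Lemma 1.** *Let Assumption 1 hold.*

1. *If (1) has a unimodal self-oscillation with period $P$, then $\Phi(P,d)\le0$.*
2. *If $P\ge2d$ is even and $\Phi(P,d)<0$, then for some $\rho\in(0,1]$ the plant $\rho^kg_0(k)$ has a zero-free unimodal self-oscillation with period $P$.*

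Multiplication by $\rho^k$ preserves both Assumption 1 and real poles. The next lemma limits how well a sequence of low order can concentrate.

**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal J\subset\mathbb Z_{\ge0}$ be an infinite set that contains $0$ and has all gaps at least $2(n+1)d$. Then*

$$
\sum_{k\ge1}w(k)\big(\operatorname{dist}(k+d,\mathcal J)-d\big)>0 .
$$

For large $n$ and $d$, the order constraint turns into a bound on the measure of a Fourier support. Complex poles can lie at any frequency, so this support need not be an interval. The following inequality shows that splitting it brings no advantage.

**Proposition 1.** *If $\nu$ is a probability measure on $\mathbb R$ with $|\{\hat\nu\ne0\}|<\infty$, then*

$$
|\{\hat\nu\ne0\}|\cdot\int|x|\,\mathrm d\nu(x)\ \ge\ 4\lambda_1 .
$$

Equality holds when $\nu$ has density $|H|^2$ for a normalized minimizer $H$ in the definition of $\lambda_1$.

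## V. Main Results

We first give an upper bound and a construction that hold for every order and delay. We then determine the sharp asymptotic constants.

### A. A bound in terms of order and delay

**Theorem 1.** *Under Assumption 1, every unimodal self-oscillation of (1) has period*

$$
P<2(n+1)d .
$$

This bound does not depend on the location of the poles. It improves on $2(d+P_s)$ whenever $P_s\ge nd$. The argument also gives information about oscillations with many peaks.

**Corollary 1.** *Under Assumption 1, every zero-free self-oscillation, unimodal or not, has a maximal run of constant sign shorter than $(n+1)d$.*

### B. Plants with long periods

**Theorem 2.** *Let $n,d\ge1$, and let $P$ be even with*

$$
2d\le P<\frac{\pi}{\lambda_1}\Big\lceil\frac n2\Big\rceil d .
$$

*Then some plant satisfying Assumption 1 has a zero-free unimodal self-oscillation with period $P$. Moreover, every even $P$ with $2d\le P<4d$ is attained by a first-order plant.*

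Hence Theorem 1 is exact for $n=1$ and even periods, and in general

$$
\frac{\pi}{2\lambda_1}\,nd-2\ \le\ P_{\max}(n,d)\ <\ 2(n+1)d .
$$

**Example 1.** Let $d=2$ and $r=0.98$, and take the third-order plant with

$$
w(k)=r^k\big(1+0.95\cos(\pi(k+2)/6)\big).
$$

Separating positive and negative terms gives $(1-r^{12})\Phi(12,2)\le5.37r-7.54r^{11}<0$. Also $(1-r^{12})\Phi(12,1)\ge3w(7)-w(11)>0$. These are the conditions (7) in the proof of Lemma 1, so the loop has a unimodal self-oscillation with period $12$. This exceeds the bound $4d+2=10$ for convex impulse responses.

### C. Sharp asymptotics

**Theorem 3.** *As $n\to\infty$ and $d\to\infty$, at arbitrary relative rates,*

$$
\frac{P_{\max}(n,d)}{nd}\to\frac{\pi}{2\lambda_1}=1.3567\ldots,\qquad
\frac{P^{\mathbb R}_{\max}(n,d)}{nd}\to\frac1{2\lambda_1}=0.4318\ldots
$$

*The second limit is attained by plants with a single repeated positive pole.*

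**Remark 1.** In [5], the relay has a dead zone and its output is assumed to have at most one zero at each transition. For that class, Lemma 1(1) holds with either $d$ or $d+1$ (see Appendix B). Thus $P<2(n+1)(d+1)$. Theorems 2 and 3 are unchanged, because a zero-free oscillation clears the dead zone once $g_0$ is multiplied by a large constant.

## VI. Conclusion

For stable plants with a strictly decreasing impulse response, the longest unimodal relay oscillation grows in proportion to order times delay. We have found the constant of proportionality when both are large, for arbitrary poles and for real poles. We have not determined $P_{\max}(n,d)$ exactly, nor the best constant as $n\to\infty$ with $d$ fixed. Theorems 1 and 2 place that constant between $\pi/(2\lambda_1)$ and $2$.

## Appendix

### A. Auxiliary Results

*Band-limited functions.* A nonnegative integrable $f$ with spectrum in $[-\beta,\beta]$ can be written as $f=|H|^2$, where $H\in L^2$ has spectrum in $[-\beta/2,\beta/2]$ [12]. By scaling,

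$$
\int\big(|x|-2\lambda_1/\beta\big)f(x)\,\mathrm dx\ge0 . \tag{2}
$$

In the other direction, let $\beta>\lambda_1$. Dilating and mollifying the first eigenfunction gives an even nonnegative $h\in C_c^\infty(-\beta,\beta)$ such that

$$
H(x)=\int h(\xi)e^{i\xi x}\,\mathrm d\xi\quad\text{satisfies}\quad\int H^2=1,\qquad\int|x|H^2<1 . \tag{3}
$$

Next, suppose that $f(x)=\int\varrho(\eta)e^{i\eta x}\,\mathrm d\eta$, where $\varrho\in L^1$ has compact support and $|x|f\in L^1$. Inserting a factor $e^{-\epsilon|x|}$ and letting $\epsilon\to0$ shows that

$$
\int|x|f(x)e^{-i\xi x}\,\mathrm dx=-2\int\frac{\varrho(\eta)}{(\xi-\eta)^2}\,\mathrm d\eta\qquad(\xi\notin\operatorname{supp}\varrho). \tag{4}
$$

*Bessel functions* [13]. Let $S_l(z)=\sqrt{\pi z/2}\,J_{l+1/2}(z)$. Thus $S_{-1}=\cos z$, $S_0=\sin z$, $S_1=z^{-1}\sin z-\cos z$, and

$$
S_l'=\tfrac{l+1}{z}S_l-S_{l+1},\qquad S_{l+1}'=S_l-\tfrac{l+1}{z}S_{l+1}.
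$$

Put

$$
M(z):=\min\{0.105z^2,\ 1.112\},\qquad\Omega(z):=\big(2J_1(z)/z\big)^2 .
$$

We use the following bounds for $z\ge0$:

$$
|S_2|\le M,\qquad|S_3|\le1.1M,\qquad
\begin{cases}\dfrac{z^2}{4+0.68z^2}\le1-\Omega(z)\le\dfrac{z^2}4,&z\le3,\\[2mm] 1-\Omega(z)\ge0.948,&z\ge3.\end{cases} \tag{5}
$$

To check them, note that each of $S_2$, $S_3$, $S_2/z^2$, $S_3/z^2$ and $J_1/z$ solves an equation $Z''+\alpha Z'/z+(1-\gamma/z^2)Z=0$ with $\alpha,\gamma\ge0$. Sonin's function $Z^2+Z'^2/(1-\gamma/z^2)$ is then nonincreasing for $z^2>\gamma$. So the successive maxima of $|Z|$ decrease, and only the first one matters:

| Function | $S_2$ | $S_3$ | $S_2/z^2$ | $S_3/z^2$ |
|---|---|---|---|---|
| First maximum | 1.1108 | 1.149 | 0.1040 | 0.0575 |
| Location | 3.87 | 4.97 | 2.50 | 3.87 |

The function $\Omega$ decreases up to its first zero near $3.83$. It has $\Omega(3)<0.052$, and its next maximum is below $0.018$. On $[0,3]$, the series and the product formula for $J_1$ give $1-z^2/4\le\Omega\le e^{-z^2/4}$. Finally, $v/(1-e^{-v})\le1+0.68v$ on $[0,9/4]$ by convexity. This proves (5).

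**Lemma 3.** *Let $\nu$ be a symmetric probability measure with finite first moment. Let $I$ be an interval of length $\ell$ such that $\hat\nu$ and $\hat\nu'$ vanish at both endpoints. Then, for every real $x_0$,*

$$
\Big|\int_I\hat\nu(\xi)e^{-i\xi x_0}\,\mathrm d\xi\Big|\le\frac{\ell^2}6\int|x|\,M(\ell|x|/2)\,\mathrm d\nu(x).
$$

*Proof.* By conjugation and continuity, we may assume $v:=\ell x_0/2>0$. Let $\xi_0$ be the midpoint of $I$, and put $z=\ell|x|/2$ and $\vartheta=\xi_0|x|$. Then $\hat\nu(\xi_0+\ell t/2)=\int\cos(\vartheta+zt)\,\mathrm d\nu$. The endpoint conditions say that each of

$$
\cos\vartheta\cos z,\qquad z\cos\vartheta\sin z,\qquad\sin\vartheta\sin z,\qquad z\sin\vartheta\cos z
$$

has $\nu$-integral zero.

Let $K_l=\int_0^1S_l(zt)S_l(vt)\,\mathrm dt$. The quantity to be bounded is

$$
\ell\,\Big|\int\big(K_{-1}\cos\vartheta+iK_0\sin\vartheta\big)\,\mathrm d\nu\Big| .
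$$

Integrating the $t$-derivative of $S_l(zt)S_{l+1}(vt)$, and then exchanging $z$ and $v$, gives

$$
vK_l-zK_{l+1}=S_l(z)S_{l+1}(v),\qquad zK_l-vK_{l+1}=S_l(v)S_{l+1}(z).
$$

Apply the first identity twice. It shows that $K_{-1}-(z/v)^2K_1$ is a combination of $\cos z$ and $z\sin z$, and that $K_0-(z/v)^2K_2$ is a combination of $\sin z$ and $z\cos z$. The coefficients depend only on $v$, so these combinations do not contribute to the integral. It therefore suffices to prove

$$
(z/v)^2|K_l|\le zM(z)/3\qquad(l=1,2).
$$

The second identity yields

$$
(z/v)^2|K_l|\le z\,C_l(v)\max_{[0,z]}|S_{l+1}|,\qquad C_l(v):=\frac1{v^2}\Big(|S_l(v)|+\int_0^v|S_{l+1}|\Big).
$$

Direct integration shows that $v^{-2}\int_0^vM<0.13$ for all $v>0$. By (5), $1.1\,C_2\le1.1(0.105+1.1\cdot0.13)<1/3$, which settles $l=2$.

For $l=1$ and $v\ge\pi$, we have $C_1\le(1+1/\pi)/\pi^2+0.13<1/3$. On $[0,\pi]$, both $S_1$ and $S_2$ are nonnegative, and $(S_1/t^2)'=-S_2/t^2$. So for $v\le\pi$,

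$$
C_1(v)\le\frac{S_1(v)}{v^2}+\int_0^v\frac{S_2(t)}{t^2}\,\mathrm dt=\frac13 .\qquad\square
$$

### B. Proof of Lemma 1

For $j\ge1$, put $D(j)=1+\sum_{i=1}^{j-1}s(-i)$. Substituting $g_0(k)=\sum_{j>k}w(j)$ in (1) gives

$$
y(-d)=\sum_{k\ge1}w(k)\big(D(k+d)-D(d)\big),\qquad D(d)\le d. \tag{6}
$$

*Part 1.* Let $N_+$ and $N_-$ be the lengths of the positive and negative runs. Replacing $u$ by $-u$ if necessary, assume $N_+\ge N_-$. Let $t=0$ be the last sample before a negative run, so that $y(-d)=-u(0)\le0$.

Read backwards from $0$, the sequence $s$ consists of $e$ zeros, $N_+$ ones, $e'$ zeros and $N_-$ minus ones, with $e,e'\in\{0,1\}$. Thus $D(j)=j$ for $j\le e+N_+$. For the remaining $j\le P$,

$$
D(j)=e+N_+-N_-+P-j\ge P-j .
$$

Also $D(j+P)\ge D(j)$. Hence $D(j)\ge\|j\|_P$ for all $j\ge1$, and (6) gives $\Phi(P,d)\le y(-d)\le0$.

In the setting of Remark 1, this argument is unchanged if $e=0$. If $e=1$, then $u(-1)>0$, and we obtain $\Phi(P,d+1)\le y(-d-1)<0$.

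*Part 2.* Let $P=2N$. Let $s$ be the square wave with $s=1$ on $(-N,0]$ and $s(t+N)=-s(t)$, and let $y$ be the response of the plant to $s$. Then $D(j)=\|j\|_P$, so $y(-d)=\Phi(P,d)$. For $-N<t\le0$,

$$
y(t)-y(t-1)=2\sum_{j\ge0}(-1)^jg_0(t+N-1+jN)>0 .
$$

Since $y(t+N)=-y(t)$, the output strictly increases on $[-N,0]$ and strictly decreases on $[0,N]$. If

$$
y(-d)<0<y(1-d), \tag{7}
$$

then $y>0$ on $[1-d,N-d]$. In that case $u(t)=-y(t-d)$ has sign $s(t)$ and is the required oscillation.

Now replace $g_0(k)$ by $\rho^kg_0(k)$. Each inequality in (7) defines a relatively open set of $\rho\in(0,1]$. The first set contains $1$. The second contains all small $\rho$, because $y\to g_0(0)s$ as $\rho\to0$. The two sets cover $(0,1]$, because $y(-d)<y(1-d)$. By connectedness, they intersect. $\square$

### C. Proof of Lemma 2

Let $p_1,\dots,p_n$ be the zeros of $q$. The polynomial $\prod_i(z^{2d}-p_i^{2d})=\sum_{i=0}^nc_iz^{2di}$ is divisible by $q$. Hence $W(j):=w(j-d)$, defined for $j>d$, satisfies $\sum_ic_iW(j+2di)=0$.

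Choose $l$ with $|c_l|$ maximal. Since $|c_0|<1=c_n$ and $W>0$,

$$
W(j)<\sum_{0\le i\le n,\ i\ne l}W\big(j+2d(i-l)\big)\qquad\text{whenever }j-2dl>d. \tag{8}
$$

We call the $n$ indices on the right the *partners* of $j$.

The sum in the lemma is $\sum_{j>d}W(j)(\operatorname{dist}(j,\mathcal J)-d)$. Its negative terms have $j=J+t$ with $J\in\mathcal J\setminus\{0\}$ and $|t|<d$, and their coefficient is $-(d-|t|)$. Inequality (8) applies to them, because $J\ge2(n+1)d$.

The distance from a partner of $J+t$ to $J$ lies between $2d-|t|$ and $2nd+|t|$. Its distance to $\mathcal J$ is therefore at least $2d-|t|$, and its coefficient is at least $d-|t|$. By (8), each negative term is strictly outweighed by its partners.

It remains to see that no partner is used twice. For fixed $J$, different values of $t$ give different residues modulo $2d$. All partners belonging to $J$ lie in $J+\big(-d-2dl,\ d+2d(n-l)\big)$. These open intervals have length $2(n+1)d$, so they are disjoint for different $J$. $\square$

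### D. Proof of Proposition 1

The idea is to remove every component of the spectrum except the central one, to restore positivity by adding a constant, and to spend the freed bandwidth on a decaying multiplier.

Symmetrizing $\nu$ replaces $\hat\nu$ by its real part and preserves the first absolute moment. After this and a dilation, we may assume that $\varphi:=\hat\nu$ is real and even, with $|\{\xi>0:\varphi(\xi)\ne0\}|=1$. Suppose, for a contradiction, that

$$
\int|x|\,\mathrm d\nu<2\lambda_1. \tag{9}
$$

Then $\varphi\in C^1\cap L^1$, and $\nu$ has the density $f(x)=\frac1\pi\int_0^\infty\varphi(\xi)\cos(\xi x)\,\mathrm d\xi$.

*Step 1: the central component.* Simple zeros are isolated, so the open set $\{\xi>0:(\varphi(\xi),\varphi'(\xi))\ne(0,0)\}$ also has measure $1$. Its components are an interval $(0,a)$ and at most countably many intervals of total length $\delta=1-a$. Both $\varphi$ and $\varphi'$ vanish at all their positive endpoints. By (2) and (9), $\delta>0$.

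For $t\ge0$ we have

$$
t+\tfrac1\pi t\sin t\ge\tfrac\pi2(1-\cos t).
$$

For $t\le\pi/2$ this follows from $1-\cos t\le2t/\pi$, and for $t\ge3\pi/2$ from $t(1-1/\pi)>\pi$. For $t=\pi+\tau$ with $|\tau|\le\pi/2$, the difference of the two sides is

$$
\tfrac\pi2(1-\cos\tau)-\tfrac\tau\pi\sin\tau+\tau-\sin\tau\ge\tau^2\big(\tfrac2\pi-\tfrac1\pi-\tfrac\pi{12}\big)\ge0 .
$$

Integrating the inequality with $t=a|x|$ gives $a\int|x|\,\mathrm d\nu\ge\pi/2$. So $a>0.678$ by (9). Define $b>0$ by $\delta=b+b^2/7$. Then

$$
b<0.31,\qquad a-b>0.368,\qquad a+b=1-b^2/7>0.986 .
$$

*Step 2: removing the other components.* Put $F(x)=\frac1\pi\int_a^\infty\varphi(\xi)e^{-i\xi x}\,\mathrm d\xi$. Since $M$ is nondecreasing, summing Lemma 3 over the components gives

$$
\sup|F|\le\varepsilon:=\frac{\delta^2}{6\pi}\int|x|\,M(\delta|x|/2)\,\mathrm d\nu .
$$

So $f-\operatorname{Re}F+\varepsilon$ is bounded and nonnegative, with spectrum in $[-a,a]$.

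Let $\omega(x)=\Omega(b|x|/2)$. The function $2J_1(z)/z$ is the characteristic function of the semicircle law on $[-1,1]$. Hence $\omega$ is that of a symmetric probability density $\varrho$ on $[-b,b]$. The standard integrals $\int_0^\infty J_1^2/z=1/2$ and $\int_0^\infty J_1^2/z^2=4/(3\pi)$ give

$$
\int|x|\,\omega=\frac{16}{b^2},\qquad\int\omega=\frac{64}{3\pi b}.
$$

Apply (2) to $\omega\cdot(f-\operatorname{Re}F+\varepsilon)$ with $\beta=a+b$, and write $\mu=2\lambda_1/(a+b)$. Using (4) and $a>b$, we obtain

$$
0\le\int(|x|-\mu)\,\omega\,\mathrm d\nu+\varepsilon\Big(\frac{16}{b^2}-\frac{64\mu}{3\pi b}\Big)+\frac1\pi\int_a^\infty\varphi\,\kappa,
\qquad\kappa(\xi):=2\int\frac{\varrho(\eta)\,\mathrm d\eta}{(\xi-\eta)^2}.
$$

On $[a,\infty)$, the function $\kappa$ is convex and decreases to zero. By Pólya's criterion, $t\mapsto\kappa(a+|t|)/\kappa(a)$ is a characteristic function. The last term above is thus $\kappa(a)$ times an average of $e^{iax}F(x)$, and it is at most $\kappa(a)\varepsilon$. By convexity and the symmetry of $\varrho$,

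$$
\kappa(a)\le(a-b)^{-2}+(a+b)^{-2}<8.5 .
$$

Since $4\mu/(3\pi)>0.98$ and $8.5b/16<0.17$, it follows that

$$
0\le\int(|x|-\mu)\,\omega\,\mathrm d\nu+\frac{16}{b^2}(1-0.8b)\,\varepsilon .
$$

Multiply by $b/2$, and put $z=b|x|/2$ and $m=b\mu/2$. This gives

$$
0\le\int\big[(z-m)\Omega(z)+R(z)\big]\,\mathrm d\nu, \tag{10}
$$

where

$$
R(z):=\frac8{3\pi}\Big(1+\frac b7\Big)^2(1-0.8b)\;z\,M\big((1+b/7)z\big).
$$

*Step 3: a pointwise inequality.* We have $m<1.18b<0.366$ and $m-\lambda_1b=mb^2/7>0.1m^3$. We claim that

$$
R(z)\le(z-m)\big(1-\Omega(z)\big)+0.1m^3\qquad(z\ge0). \tag{11}
$$

Given (11), the integrand in (10) is at most $z-\lambda_1b=\frac b2(|x|-2\lambda_1)$, which contradicts (9).

To prove (11), note that $(1+b/7)^2(1-0.8b)\le1-0.5b$ and $(1+b/7)^2(1-0.5b)\le1-0.2b$. Therefore

$$
R(z)\le0.944(1-0.5b)z\qquad\text{and}\qquad R(z)\le0.09(1-0.2b)z^3 .
$$

We use (5) in three ranges.

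- If $z\ge3$, then $(z-m)(1-\Omega)\ge0.948(1-0.4b)z\ge R(z)$.

- If $2m\le z\le3$, it suffices that $1-m/z-0.09(1-0.2b)(4+0.68z^2)\ge0$. This expression is concave in $z$. It exceeds $0.1$ at $z=2m$, and it exceeds $0.089-0.22b>0$ at $z=3$.

- If $z=mt$ with $0\le t\le2$, then $1-\Omega(z)=\gamma z^2$ for some $\gamma\in[0.22,0.25]$. Hence

$$
\frac{R(z)-(z-m)(1-\Omega)}{m^3}\le\gamma t^2-(\gamma-0.09)t^3\le\frac{4\gamma^3}{27(\gamma-0.09)^2}<0.1 .
$$

In the last step, the fraction decreases in $\gamma$ on this range and is below $0.094$ at $\gamma=0.22$. This proves (11). $\square$

### E. Proofs of Theorem 1 and Corollary 1

If $P\ge2(n+1)d$, then Lemma 2 with $\mathcal J=P\mathbb Z_{\ge0}$ gives $\Phi(P,d)>0$. Theorem 1 now follows from Lemma 1.

For the corollary, suppose that all runs have length at least $(n+1)d$. We may assume that $s$ has nonnegative mean. Let $\sigma$ satisfy $\sigma(t)-\sigma(t-1)=s(t)$, and let $T$ be the end of a negative run. The maximum of $\sigma$ on $(-\infty,T]$ is attained at the end of a positive run, which we take as $t=0$.

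Then $D(j)=\sigma(0)-\sigma(-j)$ is nonnegative and has increments $\pm1$. Its local minima, together with $0$, form a set $\mathcal J$ with gaps at least $2(n+1)d$. Walking downhill from $j$ shows that $D(j)\ge\operatorname{dist}(j,\mathcal J)$. By (6) and Lemma 2, $y(-d)>0$. This contradicts $u(0)>0$. $\square$

### F. Proof of Theorem 2

Let $m=\lceil n/2\rceil$. Choose $\beta$ with $\lambda_1<\beta<\min\{2,\pi md/P\}$, and take $H$ from (3). The Fourier transform of $f(x)=d^{-1}H(x/d)^2$ is nonnegative and supported in $(-2\beta/d,2\beta/d)\subset(-4,4)$. By (4), the transform of $|x|f$ is nonpositive at the nonzero multiples of $2\pi$. Poisson summation therefore gives

$$
\sum_{k\in\mathbb Z}f(k)=1,\qquad\sum_{k\in\mathbb Z}|k|f(k)\le\int|x|f<d .
$$

The periodization $Q(k)=\sum_jf(k+jP)$ is a nonnegative trigonometric polynomial with frequencies $2\pi l/P$, $|l|<m$. Since $\|k\|_P\le|k|$,

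$$
\sum_{k=1}^PQ(k)\big(\|k\|_P-d\big)<0. \tag{12}
$$

For $0<r<1$ and $\eta>0$, the sequence $w(k)=r^k(Q(k+d)+\eta)$ is positive and has order at most $2m-1\le n$. As $r\to1$ and $\eta\to0$, the quantity $(1-r^P)\Phi(P,d)$ tends to the sum in (12). So Lemma 1(2) applies for suitable $r$ and $\eta$.

For even $P$, the mean of $\|k\|_P$ over a period is $P/4$. Thus $Q\equiv1$ satisfies (12) when $P<4d$, which gives the first-order plants. $\square$

### G. Proof of Theorem 3

The lower bound for arbitrary poles is Theorem 2. Steps 1–3 prove the two upper bounds, and Step 4 constructs the plants with real poles.

*Step 1: a limit measure.* Consider a sequence of loops with unimodal self-oscillations such that $n,d\to\infty$ and $P/(nd)\to c>0$. Put $J=\lceil\sqrt{Pd}\,\rceil$ and $L=P-2J$, so that $d/J\to0$ and $L/P\to1$.

For $t>d-P$, let $p(t)$ be proportional to $\sum_{j\ge1}w(jP-d+t)$, normalized so that $\sum_{J-P<t\le J}p(t)=1$. The sequence $p$ is positive, satisfies the recurrence of the plant, and obeys $p(t+P)\le p(t)$. Lemma 1 says that

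$$
\sum_{d-P<t\le d}p(t)\big(\|t\|_P-d\big)\le0 .
$$

The terms with $t\le J-P$ have positive coefficients, so replacing $t$ by $t+P$ in them does not increase the sum. Hence

$$
\sum_{J-P<t\le J}p(t)\,\|t\|_P\le d .
$$

In particular, $p$ has mass at most $d/J$ on $(J-P,-J)$, and therefore also on $(J,P-J)$.

Consider the measures that put mass $p(t)$ at $t/d$ for $|t|\le J$. Their total masses tend to $1$, and their first absolute moments are at most $1$. Along a subsequence, they converge weakly to a probability measure $\nu$ with $\int|x|\,\mathrm d\nu\le1$. Proposition 1 gives

$$
|\{\hat\nu\ne0\}|\ge4\lambda_1. \tag{13}
$$

For real $\xi$ and $k\ge0$, define

$$
v_\xi(k)=\sum_{J-P<j\le J}e^{-ij\xi/d}\,p(k+j).
$$

This sequence satisfies the recurrence of the plant. It is bounded by $1$, because the sum of $p$ over a window of length $P$ does not increase as the window moves to the right. For $0\le k<L$, the window contains $[-J,J]$ and lies in $(J-P,P-J)$. Therefore

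$$
v_\xi(k)=e^{ik\xi/d}\big(\hat\nu(\xi)+o(1)\big), \tag{14}
$$

uniformly for $0\le k<L$ and for $\xi$ in compact sets.

*Step 2: arbitrary poles.* Let $E$ be a finite union of compact intervals on which $\hat\nu\ne0$. For large $d$, the vectors

$$
L^{-1/2}\big(e^{ik\xi/d}\big)_{0\le k<L},\qquad\xi\in E\cap\tfrac{2\pi d}L\mathbb Z,
$$

are orthonormal. There are $(1+o(1))|E|L/(2\pi d)$ of them.

By (14), they are uniformly within $o(1)$ of the space of solutions of the recurrence, which has dimension at most $n$. The squared norms of their projections onto this space sum to at most $n$. Hence $|E|\le2\pi/c$. Taking the supremum over $E$ and using (13), we get $c\le\pi/(2\lambda_1)$.

*Step 3: real poles.* Fix $\xi>1/c$ and put $\theta=\xi/d$. We show that $\hat\nu(\xi)=0$. Sequences are identified with power series in the Hardy space $\mathcal H^2$.

The sequence $v(k)=e^{-k/P}v_\xi(k)$ has norm $O(\sqrt P)$. It satisfies a recurrence with real roots $r_1,\dots,r_n\in(-1,1)$. It is thus orthogonal to $\mathcal B\mathcal H^2$, where $\mathcal B(z)=\prod_j(z-r_j)/(1-r_jz)$. The phase derivative of $\mathcal B(e^{i\vartheta})$ is the even function

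$$
\tau(\vartheta)=\sum_j\frac{1-r_j^2}{1-2r_j\cos\vartheta+r_j^2}.
$$

Each denominator is at least $(1-r_j^2)|\sin\vartheta|$ and at least $\sin^2\vartheta$. Consequently,

$$
0\le\tau\le n/|\sin\vartheta|,\qquad|\tau'|\le2n/\sin^2\vartheta .
$$

In particular, $T:=\lfloor\tau(\theta)\rfloor\le(1+o(1))P/(c\xi)$. Since $c\xi>1$, we can fix $\eta>0$ so that $\ell=\lfloor\eta P\rfloor$ eventually satisfies $T+\ell\le L$.

Let $\psi(z)=\sum_{0\le k<\ell}e^{ik\theta}z^k$. For fixed $\Lambda$, all but a fraction $O(1/\Lambda)$ of its energy lies on the arc $|\arg z+\theta|\le\Lambda/P$. On this arc, Taylor's formula gives a unimodular constant $\gamma$ such that

$$
|\mathcal B(z)-\gamma z^T|=O\big(\Lambda/P+nd^2\Lambda^2/P^2\big)=o(1).
$$

As $\Lambda$ is arbitrary, $\|\mathcal B\psi-\gamma z^T\psi\|=o(\sqrt P)$. Since $v\perp\mathcal B\psi$, this gives $\langle v,z^T\psi\rangle=o(P)$. On the other hand, (14) gives

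$$
|\langle v,z^T\psi\rangle|\ge\ell\big(e^{-1}|\hat\nu(\xi)|-o(1)\big).
$$

Thus $\hat\nu(\xi)=0$, and by conjugation $\hat\nu$ vanishes outside $[-1/c,1/c]$. Now (13) yields $c\le1/(2\lambda_1)$.

*Step 4: construction with one real pole.* Fix $0<c<1/(2\lambda_1)$ and $\lambda_1<\beta<1/(2c)$, and take $h$ and $H$ from (3). Let $n,d\to\infty$, and choose even $P$ with $P/(nd)\to c$. Put

$$
m=\lceil n/2\rceil,\qquad r=1-\beta/d,\qquad k_0=P-d-1,\qquad\mathcal B(z)=\Big(\frac{z-r}{1-rz}\Big)^m .
$$

Define $\psi(k)=d^{-1/2}H((k-k_0)/d)$ for $k\in\mathbb Z$. By Riemann sums,

$$
\sum_k\psi(k)^2\to1,\qquad\limsup\sum_k\psi(k)^2\,\frac{\|k-k_0\|_P}d<1. \tag{15}
$$

Let $v$ be the orthogonal projection of $\psi$ onto $\mathcal H^2\ominus\mathcal B\mathcal H^2$. Then $v(k)=r^kV(k)$ for $k\ge0$, with a real polynomial $V$ of degree less than $m$. The orthogonal complement of this space in $\ell_2(\mathbb Z)$ has the orthonormal basis $\{z^k\}_{k<0}\cup\{z^j\mathcal B\}_{j\ge0}$.

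Since $H$ decays rapidly, $\sum_{k<0}\psi(k)^2=O(n^{-3})$. For the other coefficients, let $\tau$ be the phase derivative of $\mathcal B$. Poisson summation and Parseval's identity give

$$
\langle\psi,z^j\mathcal B\rangle=d^{-1/2}\int h(\xi)e^{-i\Theta_j(\xi)}\,\mathrm d\xi,\qquad\Theta_j'(\xi)=\frac{\tau(\xi/d)+j-k_0}d .
$$

Uniformly on $[-\beta,\beta]$, together with two derivatives,

$$
\frac{\tau(\xi/d)}{md}\to\frac{2\beta}{\beta^2+\xi^2}.
$$

The limit is at least $1/\beta$, whereas $k_0/(md)\to2c<1/\beta$. So $\Theta_j'\ge\epsilon n+j/d$ for a fixed $\epsilon>0$, while $\Theta_j''$ and $\Theta_j'''$ are $O(n)$. Two integrations by parts bound the coefficient by $O(d^{-1/2}(n+j/d)^{-2})$. Summing the squares gives $\|v-\psi\|^2=O(n^{-3})$.

The weights $\|k-k_0\|_P/d$ are $O(n)$, so (15) also holds with $v$ in place of $\psi$. Define

$$
w(k+1)=r^{2k}\big(V(k)^2+\eta\big),\qquad k\ge0,\quad\eta>0 .
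$$

This sequence is positive, has the single pole $r^2$, and has order at most $2m-1\le n$. Since $\|k+1+d\|_P=\|k-k_0\|_P$, it satisfies $\Phi(P,d)<0$ when $n$ and $d$ are large and $\eta$ is small enough. Lemma 1(2) gives a unimodal self-oscillation with period $P$. Letting $c\uparrow1/(2\lambda_1)$ completes the proof. $\square$
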